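\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}[1]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\IQ}{\mathcal{I}_{\rm Q}}
\newcommand{\ID}{\mathcal{I}_{\rm D}}
\newcommand{\IP}{\mathcal{I}_{\rm pair}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Limits of resolving two point sources with a fixed receiver and an asymmetric aperture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimating the separation of two weak, equally bright incoherent point sources with a known midpoint is a standard test of an imaging system. For a symmetric aperture, one mode sorter is known to attain the quantum Fisher information (QFI) at all separations. We treat every pupil with finite QFI and all fixed receivers, meaning non-adaptive measurements of one photon at a time. Interfering pupil points in pairs chosen by optimal transport gives a Fisher information that does not depend on the separation. Per photon, its trace falls short of that of the QFI by the squared Wasserstein distance between the pupil intensity and its reflection. We prove that no fixed receiver has a better worst case over all separations, on any finite array of point telescopes with rationally independent baselines. The guaranteed fraction of the QFI is always at least $1/2$, and this constant is sharp even for hard apertures. For pupils with an exponential moment, a fixed receiver can attain the QFI on an open set of separations if and only if the pupil intensity is symmetric. For such pupils in one dimension we also settle a question of Kerviche, Guha and Ashok. Their derivative modes attain the QFI everywhere precisely in the symmetric case. Otherwise their leading loss at small separation, which we compute, is the least possible for a fixed receiver.
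\end{abstract}

\section{Introduction and Background}

Consider a camera that collects $N$ photons, on average, from two weak and equally bright incoherent point sources at $\pm\theta$, and whose task is to estimate $\theta$. Its aperture is described by an amplitude spread function (ASF) $A(x)$. Tsang, Nair and Lu~\cite{TNL} found that for a Gaussian ASF, counting photons in Hermite--Gauss modes attains the quantum Fisher information (QFI) for every $\theta$. The receiver is \emph{fixed}: it is built once, with no knowledge of $\theta$. Kerviche, Guha and Ashok~\cite{KGA} proved the same for a rectangular aperture and sinc-Bessel modes. For an arbitrary complex ASF they attained the QFI in the limit $\theta\to0$, and asked whether the orthonormalized derivatives of $A$ attain it for all $\theta$.

\v{R}eh\'a\v{c}ek \emph{et al.}~\cite{Reh} showed that these modes, and other bases of definite parity, are optimal for a symmetric ASF. Sajjad, Grace and Guha~\cite{SGG} developed this for symmetric systems of several apertures. Without symmetry, the known optimal receivers are tuned to the unknown parameter. Lupo, Huang and Kok~\cite{LHK} construct such an interferometer for any array of point telescopes. Lian, Zhu and Cao~\cite{LZC} reach the QFI asymptotically for a complex, even unknown, ASF by learning the measurement from pilot photons. Their non-adaptive two-photon receiver obtains half of the QFI as $\theta\to0$. Zhou \emph{et al.}~\cite{Zhou} observed that Laguerre--Gauss modes lose information at nonzero \emph{axial} separation. As we note in Section~\ref{sec:der}, their calculation can be read as an example in which the derivative modes are not optimal.

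Three questions remain for a general aperture: (a) how much information can a fixed receiver guarantee at all separations, (b) when is this the whole QFI, and (c) when the derivative modes fall short, can other modes do better? We study them over all non-adaptive measurements of one photon at a time, and obtain the following.

\noindent{\bf 1.} For every pupil with finite QFI, in any dimension, we give a receiver whose Fisher information is independent of $\theta$. In trace it is the fraction $1-\chi\ge1/2$ of the QFI, where $\chi$ is a normalized squared Wasserstein distance between the pupil intensity and its reflection (Lemma~\ref{lem:pair}).

\noindent{\bf 2.} We prove a matching converse. For every finite array of point telescopes with rationally independent baselines, the best worst-case fraction is exactly $1-\chi$. Every pupil is a limit of hard apertures whose best fractions tend to its own value of $1-\chi$, and the constant $1/2$ is sharp (Theorem~\ref{thm:main}).

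\noindent{\bf 3.} For pupils with an exponential moment, which include all bounded apertures, symmetry of the intensity is necessary and sufficient for a fixed receiver to attain the QFI on an open set (Corollary~\ref{cor:sym}).

\noindent{\bf 4.} For asymmetric one-dimensional pupils with an exponential moment, we find the leading loss of the derivative modes as $\theta\to0$. No fixed receiver improves either its order or its coefficient (Theorem~\ref{thm:der}).

Some of these phenomena have precedents for pure states. Braunstein, Caves and Milburn~\cite{BCM} tied the optimality of covariant measurements to a symmetric spectrum of the generator. Parameter-independent optimal measurements are studied further in~\cite{BG,MM}, and fixed measurements that obtain half of the QFI of every pure state appear in~\cite{ZH}. Our proofs are collected in the Appendix.

\section{Pairing Receiver for an Arbitrary Aperture}

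Let $\theta\in\R^d$, and let $\hat A$ be the Fourier transform of the normalized ASF. We call the probability measure $\mu(dk)=|\hat A(k)|^2dk$ the \emph{pupil}. The isometry $f\mapsto f\hat A$ identifies $L^2(\mu)$ with the fields that pass the aperture, and removes any known phase aberration. The field $A(x+\theta)$ becomes
\begin{equation}
\psi_\theta(k)=e^{ik\cdot\theta},
\end{equation}
and each photon is in the equal mixture of $\psi_\theta$ and $\psi_{-\theta}$.

We allow $\mu$ to be any probability measure on $\R^d$ with finite second moment, other than a single atom. An \emph{array} of point telescopes is $\mu=\sum_{j=1}^np_j\delta_{k_j}$ with distinct $k_j$ and $p_j>0$. A \emph{hard aperture} is the uniform measure on a bounded open set. A planar aperture with sources on a known axis is the case $d=1$, with $\mu$ the marginal along that axis. Translating $\mu$ changes $\psi_\theta$ by a global phase only, so we take $\mu$ to have mean zero and covariance $\Sigma$. We write $\check\mu$ for the image of $\mu$ under $k\mapsto-k$, and call $\mu$ \emph{symmetric} if $\check\mu=\mu$.

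A \emph{fixed receiver} is a linear isometry $U:L^2(\mu)\to L^2(\Omega,\nu)$, with $\nu$ $\sigma$-finite, followed by photon counting at each output $\omega\in\Omega$. Put
\begin{equation}
F_\theta=U\psi_\theta,\qquad v_\theta=(F_\theta,F_{-\theta})/\sqrt2 .
\end{equation}
The counts are Poisson with intensity $Nm_\theta$, where $m_\theta=|v_\theta|^2$ is the measurement function. The Fisher information matrix $\I_U(\theta)$ is given, for unit vectors $u$, by
\begin{align}
u^T\I_U(\theta)u&=\lim_{h\downarrow0}\frac{4N}{h^2}\int\left(\sqrt{m_{\theta+hu}}-\sqrt{m_\theta}\right)^2d\nu\nonumber\\
&=4N\int\Phi(v_\theta,\partial_uv_\theta)\,d\nu. \label{eq:FI}
\end{align}
Here, for complex scalars or vectors $z$ and $w$,
\begin{equation}
\Phi(z,w)=\frac{(\re\langle z,w\rangle)^2}{|z|^2}\ \ (z\ne0),\quad\Phi(0,w)=|w|^2 .
\end{equation}
The second line of \eqref{eq:FI} follows from the $L^2$ differentiability of $v_\theta$ and dominated convergence. It is the usual $N\int(\partial_um_\theta)^2/m_\theta\,d\nu$, with dark outputs counted by their limiting value, as is customary at $\theta=0$.

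By Naimark's theorem and the spectral theorem, every one-photon positive operator-valued measure on a standard Borel space arises from such a $U$ by merging outputs. Merging cannot increase the Hellinger distance in \eqref{eq:FI}. Our upper bounds therefore cover all these measurements, including random switching between settings. They do not cover feedback or joint measurements of several photons.

Set $\Lambda(z,w)=|w|^2-\Phi(z,w)\ge0$. For scalars $z\neq0$ this equals $(\im\bar zw)^2/|z|^2$. Since $U$ is an isometry,
\begin{equation}
u^T(\IQ-\I_U(\theta))u=4N\int\Lambda(v_\theta,\partial_uv_\theta)\,d\nu, \label{eq:loss}
\end{equation}
where $\IQ=4N\Sigma$ is the QFI (see Remark~\ref{rem:qfi}). For $d=1$ it is the constant $4N(\alpha-\beta^2)/\sigma^2$ of~\cite{KGA}. The Cauchy--Schwarz inequality bounds the two-source information by that of the single sources:
\begin{equation}
\Phi(v_\theta,\partial_uv_\theta)\le\frac12\sum_{\pm}\Phi\big(F_{\pm\theta},(\partial_uF)_{\pm\theta}\big). \label{eq:convex}
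\end{equation}
The reverse inequality then holds for $\Lambda$. Our main object is the \emph{guaranteed information}
\begin{equation}
\I_*(\mu)=\sup_U\ \inf_{\theta\in\R^d}\ \tr\I_U(\theta).
\end{equation}

For a symmetric pupil it is natural to interfere $k$ with $-k$, as in image inversion~\cite{NT} and the sine and cosine modes of~\cite{Reh}. For an asymmetric pupil these two points carry different powers, and the fringes lose contrast. We instead interfere equal amounts of light, wherever they lie. Let $\Pi(\mu)$ be the set of probability measures $\gamma(dk,dk')$ with both marginals equal to $\mu$.

\begin{lemma}[Fisher Information Of A Pairing Receiver]\label{lem:pair}
For $\gamma\in\Pi(\mu)$, the formula
\begin{equation}
(U_\gamma f)(k,k',\pm)=\tfrac12\big(f(k)\pm f(k')\big)
\end{equation}
defines a fixed receiver $L^2(\mu)\to L^2(\gamma)\oplus L^2(\gamma)$. Its Fisher information at every $\theta$ is
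\begin{equation}
B_\gamma=N\int(k-k')(k-k')^Td\gamma .
\end{equation}
The maximum of $\tr B_\gamma$ over $\Pi(\mu)$ is
\begin{equation}
\IP(\mu)=\tr\IQ-NW(\mu,\check\mu)^2=(1-\chi)\tr\IQ, \label{eq:pair}
\end{equation}
where $W$ is the quadratic Wasserstein distance and $\chi=W(\mu,\check\mu)^2/(4\tr\Sigma)\le1/2$.
\end{lemma}

For $d=1$, $\chi$ is Petitjean's chiral index~\cite{Pet}. Optimal transport on the line is monotone~\cite{Vil}, so if $Q$ is the quantile function of $\mu$,
\begin{equation}
\IP(\mu)=N\int_0^1\big(Q(t)-Q(1-t)\big)^2dt. \label{eq:quantile}
\end{equation}
The receiver folds the pupil about its median, matching equal powers. For a triangular aperture with the sources along an altitude, $Q(t)=\sqrt t$ up to an affine change. The fold then collects $9(4-\pi)/8\approx96.6\%$ of the QFI at every separation.

\section{Fundamental Limit of Fixed Receivers}

A general receiver can combine many pupil points in one output, and for higher moments of an extended object this is known to beat pairwise combination~\cite{ZWWJ}. We show that on a generic array it does not improve the guaranteed information about a separation.

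Call an array \emph{non-resonant} if its baselines $k_2-k_1,\dots,k_n-k_1$ are linearly independent over $\mathbb{Q}$. This holds for almost every placement of the telescopes. As $\theta$ varies, the amplitude at any output then behaves like a sum of phasors with independent phases. The next identity says that such an output is, on average, exactly as informative as a set of two-beam interferometers that use no more light from any telescope.

\begin{lemma}[Overlap Identity For Random Phasors]\label{lem:lens}
Let $a\in\C^n$. Let $z_j=a_je^{i\varphi_j}$ with independent uniform phases, and $Z=\sum_jz_j$. For $j\ne l$, let $\pi w_{jl}(a)$ be the expected area of intersection of two discs of radii $|a_j|$ and $|a_l|$ whose centers are $|Z-z_j-z_l|$ apart. Then for all $x\in\R^n$,
\begin{equation}
4\,\E\,\Phi\Big(Z,\,i\sum_jx_jz_j\Big)=\sum_{j\ne l}w_{jl}(a)(x_j-x_l)^2, \label{eq:lens}
\end{equation}
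where the sum is over ordered pairs. Moreover, for every $j$,
\begin{equation}
\sum_{l:\,l\ne j}w_{jl}(a)\le|a_j|^2. \label{eq:budget}
\end{equation}
\end{lemma}

Being areas, the weights $w_{jl}$ are symmetric and nonnegative. Summing them over the outputs of a receiver therefore produces a pairing. The next statement makes this uniform over receivers and stable under small changes of the pupil.

\begin{proposition}[Every Receiver Is Dominated By A Pairing]\label{prop:window}
Let $\mu$ be a non-resonant array and $\epsilon>0$. There are $T,\tau>0$ with the following property. For every pupil $\mu'$ with $W(\mu',\mu)\le\tau$, every fixed receiver $U$ for $\mu'$, and every cube $J=\theta_0+[0,T]^d$, some $\gamma\in\Pi(\mu)$ satisfies
\begin{equation}
\frac1{T^d}\int_J\I_U(\theta)\,d\theta\preceq B_\gamma+\epsilon N\,\mathrm{Id}.
\end{equation}
\end{proposition}

\begin{theorem}[Guaranteed Fisher Information]\label{thm:main}
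\ \\
(a) Every pupil satisfies $\I_*(\mu)\ge\IP(\mu)\ge\frac12\tr\IQ$.

\noindent(b) Every non-resonant array satisfies
\begin{equation}
\I_*(\mu)=\tr\IQ-NW(\mu,\check\mu)^2 .
\end{equation}
More precisely, for such an array and a real symmetric matrix $B$, some fixed receiver has $\I_U(\theta)\succeq B$ for all $\theta$ if and only if $B\preceq B_\gamma$ for some $\gamma\in\Pi(\mu)$.

\noindent(c) Every pupil satisfies
\begin{equation}
\lim_{\tau\downarrow0}\ \inf_{W(\mu',\mu)\le\tau}\I_*(\mu')=\IP(\mu),
\end{equation}
also when $\mu'$ is restricted to hard apertures. The infimum of $\I_*/\tr\IQ$ over hard apertures is $1/2$.
\end{theorem}

Two telescopes with light fractions $p\le1/2$ and $1-p$ are always non-resonant, and their exact guaranteed fraction is $1/(2-2p)$. Three non-collinear telescopes in the plane are also non-resonant. If they are identical and form an equilateral triangle of circumradius $R$, then $\tr\IQ=4NR^2$ and $\IP=3NR^2$, so the exact fraction is $3/4$.

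Part (c) shows that $\IP$ is the largest lower bound on $\I_*$ that is continuous in the pupil with respect to $W$. The hypothesis in (b) cannot simply be dropped: Remark~\ref{rem:res} gives an equispaced array with $\I_*>\IP$.

\section{Derivative Modes for an Arbitrary ASF}\label{sec:der}

In this section we assume an exponential moment,
\begin{equation}
\int e^{\lambda|k|}d\mu<\infty\quad\text{for some }\lambda>0. \label{eq:exp}
\end{equation}
Then $\mu$ is determined by its moments, and polynomials are dense in $L^2(\mu)$. In particular, if $\mu$ is not symmetric, some projection $u\cdot k$ has a nonzero odd moment. That moment forces a loss on every segment in the direction $u$, whether or not the pupil has resonances.

\begin{proposition}[Information Gap On Every Segment]\label{prop:gap}
Assume \eqref{eq:exp}, and let $\int(u\cdot k)^{2r+1}d\mu\ne0$ for a unit vector $u$ and an integer $r\ge1$. There are $c,\delta_0>0$ such that for every fixed receiver $U$, every $\theta_0$ and every $0<\delta\le\delta_0$,
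\begin{equation}
\frac1\delta\int_0^\delta u^T\big(\IQ-\I_U(\theta_0+su)\big)u\,ds\ge cN\delta^{2r}.
\end{equation}
\end{proposition}

Since $\IQ-\I_U\succeq0$, the same gap holds for the trace. For a symmetric pupil, pairing $k$ with $-k$ gives $B_\gamma=\IQ$. Together these facts give the following.

\begin{corollary}[Symmetry Criterion]\label{cor:sym}
Under \eqref{eq:exp}, the following are equivalent: (i) $\mu$ is symmetric; (ii) some fixed receiver has $\I_U(\theta)=\IQ$ for all $\theta$; (iii) some fixed receiver has $\I_U(\theta)=\IQ$ on a nonempty open set; (iv) $\I_*(\mu)=\tr\IQ$.
\end{corollary}

Now let $d=1$ and $\mu_j=\int k^jd\mu$. Let $P_q$ be the monic orthogonal polynomials of $\mu$, and $h_q=\int P_q^2\,d\mu$. Differentiating $A$ multiplies $\hat A$ by $ik$. Hence the orthonormalized derivatives of~\cite{KGA,Reh} are, up to phases, the modes $M_q=P_q/\sqrt{h_q}$, for all $q$ with $h_q>0$. Write $\ID(\theta)$ for the sum of their Fisher informations. The question of~\cite{KGA} is whether $\ID(\theta)=\IQ$ for all $\theta$.

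\begin{theorem}[Loss And Optimality Of The Derivative Modes]\label{thm:der}
Let $d=1$ and assume \eqref{eq:exp}. If $\mu$ is symmetric, then $\ID(\theta)=\IQ$ for all $\theta$. Otherwise let $\mu_{2r+1}$ be the first nonzero odd moment. Then $h_r>0$, and as $\theta\to0$,
\begin{gather}
\ID(\theta)=\IQ-\kappa\,\theta^{2r}+O(\theta^{2r+2}), \label{eq:Dloss}\\
\kappa=\frac{4N\mu_{2r+1}^2}{h_r\,((r+1)!)^2}.
\end{gather}
In this case every fixed receiver $U$ satisfies
\begin{equation}
\liminf_{\theta\to0}\ \theta^{-2r}\big(\IQ-\I_U(\theta)\big)\ge\kappa. \label{eq:Uloss}
\end{equation}
\end{theorem}

The symmetric case is essentially that of~\cite{Reh}, and is included for completeness. When $\mu_3\neq0$, the unavoidable loss is $N\mu_3^2\theta^2/\mu_2$ to leading order. By Proposition~\ref{prop:gap}, even a receiver designed for a short range $[0,\delta]$ loses at least order $\delta^{2r}$ somewhere in that range.

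As an illustration take $A(x)=(2\pi)^{-1/2}(\frac12-ix)^{-1}$. Its pupil, before centering, is $e^{-k}dk$ on $k>0$, and $\IQ=4N$. The $M_q$ are Laguerre polynomials, with measurement functions $\theta^{2q}/(1+\theta^2)^{q+1}$. Thus
\begin{equation}
\ID(\theta)=\frac{4N}{1+\theta^2},\qquad\IP=\frac{\pi^2N}{3}.
\end{equation}
The first formula is, after rescaling, the one found in~\cite{Zhou} for axial separation. The two problems coincide because the squared radius in a Gaussian pupil is exponentially distributed. Here $\mu_2=1$ and $\mu_3=2$, so $\kappa=4N$, and Theorem~\ref{thm:der} shows that no fixed receiver avoids the initial decline. The decay to zero, however, is avoidable: the pairing receiver keeps $\pi^2/12\approx82\%$ of the QFI at every separation.

For an individual asymmetric pupil satisfying \eqref{eq:exp} that is not a non-resonant array, we have proved only $\IP\le\I_*<\tr\IQ$. Its exact guaranteed information remains open. So do the analogous limits for bright thermal sources and for the mean squared error at finite $N$.

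\section*{Appendix}

\begin{pf}{Fisher Information Of A Pairing Receiver (Lemma~\ref{lem:pair})}
We have $\sum_\pm|U_\gamma f|^2=(|f(k)|^2+|f(k')|^2)/2$, whose integral against $\gamma$ is $\|f\|^2$. So $U_\gamma$ is an isometry. With $b=k-k'$, the values of $\sqrt{m_\theta}$ at the two outputs are $|\cos(b\cdot\theta/2)|$ and $|\sin(b\cdot\theta/2)|$. The squares of their one-sided derivatives along $u$ add up to $(u\cdot b)^2/4$ at every $\theta$. Hence \eqref{eq:FI} gives $B_\gamma$.

By the parallelogram law,
\begin{equation*}
\tr B_\gamma=4N\tr\Sigma-N\int|k+k'|^2d\gamma .
\end{equation*}
As $\gamma$ ranges over $\Pi(\mu)$, the law of $(k,-k')$ ranges over all couplings of $\mu$ and $\check\mu$. The minimum of the last integral is therefore $W(\mu,\check\mu)^2$, and it is attained~\cite{Vil}. For $\gamma=\mu\otimes\mu$ the integral equals $2\tr\Sigma$, so $\chi\le1/2$.
\end{pf}

\begin{pf}{Overlap Identity For Random Phasors (Lemma~\ref{lem:lens})}
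Indices with $a_j=0$ contribute nothing, and $a=0$ is trivial. So assume that all $a_j\ne0$. Then $Z\ne0$ almost surely. Put $y_j=\im(z_j\bar Z)/|Z|$ and $C_{jl}=\E\,y_jy_l$. The left side of \eqref{eq:lens} is $4x^TCx$. Also $\sum_jy_j=0$, so the rows of $C$ sum to zero, and
\begin{equation}
2y_jy_l=\re\big(z_j\bar z_l-z_jz_l\bar Z/Z\big). \label{eq:yy}
\end{equation}

Let $z$ be uniform on a circle $|z|=\rho>0$, and fix $Y\in\C$ with $|Y|\ne\rho$. We use three averages:
\begin{align}
\E\,\frac z{z+Y}&=\mathbf 1\{|Y|<\rho\}, \label{eq:c1}\\
\E\,z\,\frac{\bar z+\bar Y}{z+Y}&=\frac1\pi\int_{|\zeta|<\rho}\frac{d^2\zeta}{\zeta+Y}, \label{eq:c2}\\
\E\,z^2\,\frac{\bar z+\bar Y}{z+Y}&=(\rho^2-|Y|^2)_+ . \label{eq:c3}
\end{align}
The first is Cauchy's formula. The second is Green's formula $\frac1{2\pi i}\oint f\,d\zeta=\frac1\pi\int\partial_{\bar\zeta}f\,d^2\zeta$ for $f=(\bar\zeta+\bar Y)/(\zeta+Y)$. As $f$ is bounded, a shrinking circle around $-Y$ contributes nothing. The third follows from the first, because the quantity averaged equals $\bar Yz+(\rho^2-|Y|^2)z/(z+Y)$. Both sides of \eqref{eq:c2} and \eqref{eq:c3} are continuous in $Y$, so these two hold for all $Y$.

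For $j\ne l$, condition on $Y=Z-z_j-z_l$. Average over $z_j$ by \eqref{eq:c2}, and then over $z_l$ by \eqref{eq:c1}. Fubini's theorem applies because the integral of $1/|\zeta+s|$ over a disc is bounded uniformly in $s$. We get
\begin{align*}
\E\big[z_jz_l\bar Z/Z\,\big|\,Y\big]&=\frac1\pi\int_{|\zeta|<|a_j|}\E_{z_l}\frac{z_l}{z_l+\zeta+Y}\,d^2\zeta\\
&=\frac1\pi\int_{|\zeta|<|a_j|}\mathbf 1\{|\zeta+Y|<|a_l|\}\,d^2\zeta .
\end{align*}
Since $\E z_j\bar z_l=0$, \eqref{eq:yy} gives $C_{jl}=-w_{jl}/2$. The zero row sums give $2C_{jj}=\sum_{l\ne j}w_{jl}$, and \eqref{eq:lens} follows. Finally, \eqref{eq:yy} and \eqref{eq:c3} with $Y=Z-z_j$ give $2C_{jj}\le|a_j|^2$, which is \eqref{eq:budget}.
\end{pf}

\begin{pf}{Every Receiver Is Dominated By A Pairing (Proposition~\ref{prop:window})}
It suffices to prove the bound with $16\epsilon$ in place of $\epsilon$. For $a\in\C^n$, $|u|=1$ and $t\in\R^d$, define
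\begin{gather*}
Z(a)=\sum_ja_j,\qquad D(a,u)=i\sum_j(u\cdot k_j)a_j,\\
H(a,u)=\frac14\sum_{j\ne l}w_{jl}(a)\big(u\cdot(k_j-k_l)\big)^2,
\end{gather*}
and $a(t)=(a_je^{ik_j\cdot t})_j$. Then $|D|\le K|a|$ with $K^2=\sum_j|k_j|^2$. The functions $w_{jl}$ and $H$ are continuous, and homogeneous of degree two in $a$.

\emph{Step 1: a continuous majorant.} For $\eta>0$ set $g_\eta(0,u)=0$ and otherwise
\begin{equation*}
g_\eta(a,u)=|D|^2-\frac{(\im\bar ZD)^2}{\max(|Z|,\eta|a|)^2}.
\end{equation*}
This function is continuous, homogeneous of degree two, and invariant under a common phase of the $a_j$. It lies in $[0,K^2|a|^2]$ and decreases to $\Phi(Z,D)$ as $\eta\downarrow0$. By Lemma~\ref{lem:lens}, its average over independent phases decreases to $H(a,u)$. By Dini's theorem the convergence is uniform on $|a|=|u|=1$. Fix $\eta$ so that this average is at most $H+\epsilon|a|^2$, and write $g=g_\eta$.

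\emph{Step 2: uniform equidistribution.} The functions $\varphi\mapsto g((a_je^{i\varphi_j})_j,u)$, for $|a|=|u|=1$, form a bounded equicontinuous family on the torus. Their Fej\'er means of one fixed degree approximate them all within $\epsilon/2$, have the same averages, and have uniformly bounded coefficients. By the phase invariance, only frequencies $\ell\in\mathbb Z^n$ with $\sum_j\ell_j=0$ occur. For such $\ell\ne0$, non-resonance gives $\sum_j\ell_jk_j\ne0$. The mean of $\exp(i\sum_j\ell_jk_j\cdot t)$ over $[0,T]^d$ then tends to zero as $T\to\infty$. Hence we can fix $T$ so that for all $a$ and $u$,
\begin{equation}
\frac1{T^d}\int_{[0,T]^d}g(a(t),u)\,dt\le H(a,u)+2\epsilon|a|^2. \label{eq:weyl}
\end{equation}

\emph{Step 3: stability.} There is a constant $C_0$ such that for all $a$, $u$ and all $z,w\in\C$,
\begin{equation}
\Phi(z,w)\le g(a,u)+\epsilon|a|^2+C_0\Delta^2, \label{eq:stable}
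\end{equation}
where $\Delta^2=|z-Z(a)|^2+|w-D(a,u)|^2$. For $a=0$ any $C_0\ge1$ works, so by homogeneity let $|a|=1$. The function $\Phi$ is upper semicontinuous, since it is continuous where $z\ne0$ and is at most $|w|^2=\Phi(0,w)$. Thus $\Phi-g$ is upper semicontinuous in $(a,u,z,w)$, and it is nonpositive on the compact set $\Delta=0$. It is therefore below $\epsilon$ when $\Delta\le\Delta_0$, for some $\Delta_0>0$. When $\Delta>\Delta_0$, we have $\Phi\le|w|^2\le(2K^2/\Delta_0^2+2)\Delta^2$. This proves \eqref{eq:stable}. Now choose $\tau>0$ with
\begin{equation*}
C_0\tau^2\big(dT^2+(1+K\sqrt d\,T)^2\big)\le\epsilon .
\end{equation*}

\emph{Step 4: summing over outputs.} Let $\xi$ be an optimal coupling of $k\sim\mu'$ and $\tilde k\sim\mu$, so that $\|k-\tilde k\|_{L^2(\xi)}\le\tau$. Regard $L^2(\mu')$ as a subspace of $L^2(\xi)$. Extend $U$ to an isometry on $L^2(\xi)$ by sending the orthogonal complement to new outputs. These receive no light, so $\I_U$ is unchanged. Define functions of the output $\omega$ by
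\begin{equation*}
a_j=U\big(e^{ik\cdot\theta_0}\mathbf 1\{\tilde k=k_j\}\big),\quad\text{so that }\int|a_j|^2d\nu=p_j .
\end{equation*}
Then $Z(a(t))=U(e^{ik\cdot\theta_0+i\tilde k\cdot t})$, and $D(a(t),u)$ is its derivative in $t$ along $u$. As $U$ is an isometry,
\begin{align*}
\|F_{\theta_0+t}-Z(a(t))\|&\le|t|\tau,\\
\|\partial_uF_{\theta_0+t}-D(a(t),u)\|&\le(1+K|t|)\tau .
\end{align*}
Apply \eqref{eq:stable} at $a(t)$, integrate over $t$ and $\omega$, and use \eqref{eq:weyl}. Since $\int|a|^2d\nu=1$, this yields
\begin{equation}
\frac1{T^d}\int_J\!\int\Phi(F_\theta,\partial_uF_\theta)\,d\nu\,d\theta\le\int H(a,u)\,d\nu+4\epsilon. \label{eq:single}
\end{equation}
For $j\ne l$ let $\gamma_{jl}=\int w_{jl}(a)\,d\nu$. These numbers are symmetric, nonnegative and independent of $u$. By \eqref{eq:budget}, $\sum_{l\ne j}\gamma_{jl}\le p_j$. Placing the remaining mass on the diagonal gives $\gamma^+\in\Pi(\mu)$ with $4N\int H\,d\nu=u^TB_{\gamma^+}u$.

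The same argument for the cube $-J$ gives $\gamma^-\in\Pi(\mu)$. By \eqref{eq:FI}, \eqref{eq:convex} and \eqref{eq:single}, the pairing $\gamma=(\gamma^++\gamma^-)/2$ satisfies the claim with $16\epsilon$.
\end{pf}

\begin{pf}{Guaranteed Fisher Information (Theorem~\ref{thm:main})}
Part (a) and the ``if'' statement in (b) follow from Lemma~\ref{lem:pair}. For the converse, apply Proposition~\ref{prop:window} with $\mu'=\mu$. Taking traces gives $\inf_\theta\tr\I_U\le\IP(\mu)+d\epsilon N$ for every $U$ and $\epsilon$, so $\I_*=\IP$. If $\I_U(\theta)\succeq B$ for all $\theta$, then for every $\epsilon$ some $\gamma$ has $B\preceq B_\gamma+\epsilon N\,\mathrm{Id}$. Since $\Pi(\mu)$ is compact, we may let $\epsilon\to0$.

For (c), note that $\IP$ is continuous with respect to $W$. This follows from \eqref{eq:pair}, the identity $\tr\Sigma=W(\mu,\delta_0)^2$ and the triangle inequality. With (a), the limit in (c) is at least $\IP(\mu)$.

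Finite arrays are dense with respect to $W$. For each $n$, the resonant positions lie in a countable union of proper subspaces, and centering preserves non-resonance. So there are non-resonant arrays $\bar\mu=\sum_jp_j\delta_{k_j}$ arbitrarily close to $\mu$. Let $\mu'$ be uniform on disjoint balls centered at the $k_j$, with volumes proportional to the $p_j$. Given $\epsilon$, Proposition~\ref{prop:window} shows that $\I_*(\mu')\le\IP(\bar\mu)+d\epsilon N$ once the balls are small enough. This proves the reverse inequality, using hard apertures only.

Finally, take two telescopes a distance $b$ apart, with weights $p\le1/2$ and $1-p$. A pairing has off-diagonal mass at most $2p$, and this value is attained. So $\IP=2Npb^2$, while $\tr\IQ=4Np(1-p)b^2$. The ratio tends to $1/2$ as $p\to0$, and the last assertion follows from the rest of (c).
\end{pf}

\begin{pf}{Information Gap On Every Segment (Proposition~\ref{prop:gap})}
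Let $x=u\cdot k$. Constants $C$ below depend only on $\mu$, $u$ and $r$. The reflection of the segment is another segment of the same form. By \eqref{eq:loss} and \eqref{eq:convex}, it therefore suffices to treat one source. Put $G(t)=F_{\theta_0+\delta tu}$ and $L=\int_0^1\Lambda(G,G')\,dt$. We must show that $\int L\,d\nu$ is at least a positive constant times $\delta^{2r+2}$.

By \eqref{eq:exp}, $\|x^j\|\le C\,j!\,(2/\lambda)^j$. For small $\delta$ and almost every output, $G$ is thus given near $[0,1]$ by the convergent series
\begin{equation*}
G(t)=\sum_{j\ge0}b_jt^j,\qquad b_j=\frac{(i\delta)^j}{j!}\,U(x^j\psi_{\theta_0}).
\end{equation*}
Let $P(t)=\sum_{j\le r+1}b_jt^j$ and $R=\sum_{j\ge r+2}|b_j|$. Then $|G-P|\le R$ on $[0,1]$, and $\|R\|\le C\delta^{r+2}$.

We claim that at each such output there is a phase $\phi_0$ with
\begin{equation}
|\im(e^{-i\phi_0}b_j)|\le C(\sqrt L+R),\qquad j\le r+1. \label{eq:phase}
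\end{equation}
Let $S=\max_{[0,1]}|P|$. If $S\le4R$, the claim follows from the equivalence of norms on polynomials of degree at most $r+1$. Suppose $S>4R$. Markov's inequality $|P'|\le2(r+1)^2S$ gives an interval $J'\subset[0,1]$ of length $1/(4(r+1)^2)$ on which $|P|\ge S/2$. There $S/4\le|G|\le5S/4$.

Write $G=|G|e^{i\phi}$ on $J'$, so that $\Lambda(G,G')=|G|^2\phi'^2$. By Cauchy--Schwarz, $\phi$ varies by at most $4\sqrt L/S$ on $J'$. Let $\phi_0$ be one of its values. Then $|\im(e^{-i\phi_0}P)|\le5\sqrt L+R$ on $J'$. Interpolation at $r+2$ equally spaced points of $J'$ gives \eqref{eq:phase}.

A common phase does not change $\bar b_rb_{r+1}$, so \eqref{eq:phase} implies
\begin{equation*}
|\im(\bar b_rb_{r+1})|\le C(|b_r|+|b_{r+1}|)(\sqrt L+R).
\end{equation*}
On the other hand, $U$ preserves inner products, so
\begin{equation*}
\int\bar b_rb_{r+1}\,d\nu=\frac{i\,\delta^{2r+1}}{r!\,(r+1)!}\int x^{2r+1}d\mu .
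\end{equation*}
Integrating the previous inequality and using Cauchy--Schwarz, we obtain
\begin{equation*}
\delta^{2r+1}\le C\delta^r\Big(\Big(\int L\,d\nu\Big)^{1/2}+\delta^{r+2}\Big).
\end{equation*}
For small $\delta$ this is the required bound.
\end{pf}

\begin{pf}{Loss And Optimality Of The Derivative Modes (Theorem~\ref{thm:der})}
Let $f_q(\theta)=\int M_q(k)e^{ik\theta}d\mu$. As $M_q$ is real, $f_q(-\theta)=\overline{f_q(\theta)}$. The $M_q$ are complete, so \eqref{eq:loss} becomes
\begin{equation}
\IQ-\ID(\theta)=4N\sum_q\Lambda_q,\qquad\Lambda_q=\Lambda(f_q,f_q').
\end{equation}
Write $i^{-q}f_q=X_q+iY_q$ with $X_q$ and $Y_q$ real. Then
\begin{equation*}
\Lambda_q=\frac{(X_qY_q'-X_q'Y_q)^2}{X_q^2+Y_q^2},
\end{equation*}
with the value $0$ where $f_q=0$. If $\mu$ is symmetric, $M_q$ has the parity of $q$. Hence $Y_q\equiv0$ and $\ID=\IQ$.

Now let $\mu$ be asymmetric. If it had at most $r$ support points, then $\mu-\check\mu$ would have at most $2r$ atoms and would annihilate all polynomials of degree at most $2r$. It would then vanish. So $h_r>0$. Since the odd moments below order $2r+1$ are zero, $P_q$ has the parity of $q$ for every $q\le r$.

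\emph{Proof of \eqref{eq:Dloss}.} Near zero, $f_q=\sum_{j\ge q}(i\theta)^j\langle M_q,k^j\rangle/j!$. The terms with $j-q$ even give
\begin{equation*}
X_q=\frac{\sqrt{h_q}}{q!}\,\theta^q\,(1+O(\theta^2)),
\end{equation*}
and those with $j-q$ odd give $Y_q$. In particular, $Y_q=O(\theta^s)$ implies $\Lambda_q=O(\theta^{2s-2})$.

For $q\le r$ and $j-q$ odd, $P_qk^j$ is an odd monic polynomial. Its integral is $0$ if $q+j<2r+1$, and $\mu_{2r+1}$ if $q+j=2r+1$. For $q<r$ we get $Y_q=O(\theta^{r+2})$, so $\Lambda_q=O(\theta^{2r+2})$. For $q=r$ we get
\begin{align*}
Y_r&=\frac{\mu_{2r+1}\,\theta^{r+1}}{\sqrt{h_r}\,(r+1)!}\,(1+O(\theta^2)),\\
4N\Lambda_r&=\kappa\,\theta^{2r}(1+O(\theta^2)).
\end{align*}
If the mode $q=r+1$ exists, then $Y_{r+1}=O(\theta^{r+2})$, so again $\Lambda_{r+1}=O(\theta^{2r+2})$. The remaining modes are orthogonal to all polynomials of degree at most $r+1$. By Bessel's inequality,
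\begin{align*}
\sum_{q\ge r+2}\Lambda_q\le\sum_{q\ge r+2}|f_q'|^2&\le\Big\|k\Big(e^{ik\theta}-\sum_{j\le r}\frac{(ik\theta)^j}{j!}\Big)\Big\|^2\\
&\le\mu_{2r+4}\,\theta^{2r+2}.
\end{align*}
Adding these contributions proves \eqref{eq:Dloss}.

\emph{Proof of \eqref{eq:Uloss}.} Let $c_j=U(k^j)$. As in the previous proof, at almost every output $F_\theta=\sum_j(i\theta)^jc_j/j!$ converges for $|\theta|<\lambda/2$. Let $E$ and $O$ be its even and odd parts in $\theta$. The vector $(E,O)$ is the image of $v_\theta$ under a constant unitary matrix. By Lagrange's identity, where $v_\theta\neq0$,
\begin{equation}
\Lambda(v_\theta,v_\theta')\ge|v_\theta'|^2-\frac{|\langle v_\theta,v_\theta'\rangle|^2}{|v_\theta|^2}=\frac{|EO'-OE'|^2}{|E|^2+|O|^2}. \label{eq:wronsk}
\end{equation}

Let $\Omega_0$ be the set of outputs where both $UP_r\ne0$ and $c_{r+1}\ne0$. The function $UP_r$ is a combination of those $c_j$ with $j\le r$ and $j\equiv r\pmod2$. So on $\Omega_0$, one of $E$ and $O$ vanishes at $\theta=0$ to order at most $r$, and the other to order at most $r+1$. The two orders have opposite parity. Call them $q<s$, so that $s\le r+1$. The right side of \eqref{eq:wronsk} is then
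\begin{equation*}
\frac{(s-q)^2|c_s|^2}{(s!)^2}\,\theta^{2s-2}\,(1+o(1)).
\end{equation*}
After division by $\theta^{2r}$, this tends to $+\infty$ if $s\le r$. If $s=r+1$, its limit is at least $|c_{r+1}|^2/((r+1)!)^2$. By \eqref{eq:loss} and Fatou's lemma, the left side of \eqref{eq:Uloss} is at least
\begin{equation*}
\frac{4N}{((r+1)!)^2}\int_{\Omega_0}|c_{r+1}|^2d\nu .
\end{equation*}
Finally,
\begin{equation*}
\mu_{2r+1}=\langle P_r,k^{r+1}\rangle=\int_{\Omega_0}\overline{UP_r}\,c_{r+1}\,d\nu .
\end{equation*}
Cauchy--Schwarz gives $\mu_{2r+1}^2\le h_r\int_{\Omega_0}|c_{r+1}|^2d\nu$, which proves \eqref{eq:Uloss}.
\end{pf}

\medskip
\begin{remark}[A resonant array that beats every pairing]\label{rem:res}
Place weights $\frac18-\epsilon$, $\frac34$, $\frac18+\epsilon$ at $k=-1,0,1$, with $0<\epsilon<\frac18$. We work before centering, which does not affect $m_\theta$. By \eqref{eq:quantile}, $\IP=N(1-4\epsilon)$. Consider the three amplitudes
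\begin{align*}
f_\pm(\theta)&=\big(\sqrt3\pm(\cos\theta+8i\epsilon\sin\theta)\big)/\sqrt8,\\
f_0(\theta)&=(\tfrac14-16\epsilon^2)^{1/2}\sin\theta .
\end{align*}
Expanding gives $\sum_\omega f_\omega(\theta)\overline{f_\omega(\theta')}=\int e^{ik(\theta-\theta')}d\mu$, so $\psi_\theta\mapsto(f_\omega(\theta))_\omega$ extends to a fixed receiver. We have $f_\omega(-\theta)=\overline{f_\omega(\theta)}$ and $\sum_\omega|f_\omega'|^2=\frac14$. The amplitude $f_0$ is real, while $|f_\pm|\ge(\sqrt3-1)/\sqrt8$ and $\im(\bar f_\pm f_\pm')=O(\epsilon)$. Hence $\I_U(\theta)=N(1-O(\epsilon^2))$ uniformly in $\theta$, and $\I_*>\IP$ for small $\epsilon$.
\end{remark}

\begin{remark}[Value of the QFI]\label{rem:qfi}
For completeness we recall why a receiver tuned to one $\theta$ and one $u$ makes \eqref{eq:loss} vanish (compare~\cite{LHK,LZC}). Let $C=\cos(k\cdot\theta)$ and $S=\sin(k\cdot\theta)$. Then $\langle C,\partial_uS\rangle-\langle\partial_uC,S\rangle=\int u\cdot k\,d\mu=0$. If $C$ and $S$ are linearly independent, some real symmetric operator of finite rank therefore maps them to $\partial_uC$ and $\partial_uS$. In each mode of its eigenbasis, $\partial_uv_\theta$ is a real multiple of $v_\theta$, so $\Lambda=0$. If they are dependent, then $\psi_{-\theta}$ is a multiple of $\psi_\theta$, and any orthonormal basis containing $\psi_\theta$ works: $\partial_uv_\theta=0$ in that mode and $v_\theta=0$ in all others.
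\end{remark}

\end{document}
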